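# The worst and the best information for strategic customers in discrete-time queues with working vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the effect of arbitrary information on identical customers who decide whether to join a discrete-time queue with multiple or single working vacations. Arrivals are Bernoulli, waiting costs are linear, the load is below one, and second moments are finite. A joining customer can shorten the delay of others in these systems. Nevertheless, we prove that no information is the worst information: in every stationary equilibrium of every information structure, even the uninformed customers expect at least the benefit of the unobservable queue. This holds for arbitrary vacations when service is geometric. It also holds for general service when vacations provide no service, or are geometric with a constant service rate and an unannounced end. It can fail when service and vacations are both general. For the Geo/Geo/1 queue with multiple geometric working vacations, we show that the best information is a join-or-balk recommendation with one threshold for each server state. We also show that the observable and the partially observable queue can each outperform the other by an arbitrarily large factor.

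*Keywords:* Geo/G/1 queue; Working vacations; Equilibrium balking strategies; Information design; Social benefit

## 1. Introduction

The operator of a service system can often choose what arriving customers are told. The two extreme choices were analyzed for the M/M/1 queue by Naor [1], whose customers see the queue, and by Edelson and Hildebrand [2], whose customers see nothing. More information is not always better. Guo and Zipkin [3] showed that it can harm heterogeneous customers, and Acemoglu et al. [4] studied a similar effect in traffic networks. Lingenbrink and Iyer [5] optimized over all signals and proved that a threshold signal maximizes throughput in the M/M/1 queue. Anunrojwong et al. [6] obtained threshold signals for welfare, and Che and Tercieux [7] also optimized the queue discipline. These three papers treat birth-and-death systems, whose only state variable is the queue length.

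In a queue with working vacations, introduced by Servi and Finn [8], the server slows down whenever the system empties. A customer who joins may therefore keep the server fast for those who follow. Strategic behavior in vacation queues was studied by Burnetas and Economou [9] for setup times, by Guo and Hassin [10] for the $N$-policy, and by Economou et al. [11] for general service and vacation times. Zhang et al. [12] and Sun and Li [13] treated the M/M/1 queue with working vacations.

Yang et al. [14] analyzed the Geo/Geo/1 queue with multiple working vacations at three information levels: observable, partially observable and unobservable. They examined the social benefit numerically, and they proposed single vacations and general service times for further study. Later work also fixes a few levels. Tian and Wang [15] compared two of them numerically in a related vacation model, and Avrachenkov and Yechiali [16] analyzed four in a two-phase random environment. We know of no result that identifies the worst or the best of all information structures for a queue with working vacations.

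In this paper we address both questions for identical customers, Bernoulli arrivals, linear costs and load below one.

1. Under any one of the three conditions in Assumption 2.1, the unobservable queue is the worst information structure (Theorem 4.1). Signals may be noisy, may depend on the history and may differ between customers. Without vacations this is immediate, since balking can only shorten delays. With vacations balking can lengthen delays, and the conclusion can fail without the assumption (Example 4.1).
2. Under the same assumption, if the reward is at most the cost of the light-traffic delay, then information alone implements every admission rule with nonnegative social benefit (Theorem 5.1).
3. In the model of [14], every equilibrium that is efficient for throughput and social benefit has one threshold for each server state (Theorem 5.2).
4. In that model the observable and partially observable queues cannot be ranked, even up to a constant factor (Theorem 6.1).

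The main tool is a conservation law for arbitrary admission rules, in the tradition of Brumelle's formula [17] and the work decomposition of Boxma and Groenendijk [18]. The new point is that its vacation term is largest when everybody joins, although the delay itself need not be.

Section 2 gives the model and Section 3 the conservation law. Sections 4, 5 and 6 treat the unobservable queue, the optimally informed queue, and the two remaining levels of [14]. Section 7 concludes.

## 2. Description of the model

We write $\bar x=1-x$ for $x\in[0,1]$. Time is divided into slots $t\in\mathbb Z$, and service is first-come-first-served.

(1) A potential customer arrives in slot $t$ with probability $p\in(0,1)$; let $A_t$ be the indicator of this event. He needs $B_t\in\{1,2,\dots\}$ units of work. The $B_t$ are distributed as $B$, with $b=E[B]$ and $E[B^2]<\infty$. He joins if $a_t=1$ and balks if $a_t=0$, and he cannot renege. The variables $B_t$ and $a_t$ are defined in every slot, whether or not anybody arrives.

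(2) Slot $t$ has a service rate $m_t\in[0,\mu_b]$, where $0<\mu_b\le1$. Let $S_t=\mathbf 1\{\xi_t\le m_t\}$, with $\xi_t$ uniform on $(0,1)$. If $Z_t$ is the number of units present at the beginning of the slot, then
$$
X_t=(Z_t-S_t)^+,\qquad Z_{t+1}=X_t+a_tA_tB_t. \tag{2.1}
$$
Completed units are kept when the rate changes. We assume throughout that $\rho=pb/\mu_b<1$.

(3) In a regular busy period $m_t=\mu_b$. When such a period leaves the system empty, a working vacation begins. Its *profile* consists of its length $V\ge1$ and the rates of its $V$ slots. Profiles have a common distribution, which is arbitrary except that $E[V^2]<\infty$. If work is present when a vacation ends, a regular busy period begins. Otherwise the server takes a new vacation (*multiple vacations*), or waits until somebody joins and then begins a regular busy period (*single vacation*).

(4) Let $\mathcal F_t$ contain the history before slot $t$, the profile of the vacation in progress, and any random numbers used for signals and decisions up to slot $t$. The variables $A_t,B_t,\xi_t$ are independent of one another and of $\mathcal F_t$. The profile of a new vacation is independent of all earlier slots.

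An *admission rule* is a sequence of $\mathcal F_t$-measurable decisions $a_t$ with which the system is jointly stationary and $E[Z_t]<\infty$. We drop the index $t$ in stationary expectations and put $q=E[a]$. The throughput is $pq$.

Suppose that a customer joins in slot $t$. Until he leaves, the rates are those of the current vacation, if there is one, and then $\mu_b$. Let $T_t(i)$ be the number of slots, counted from $t+1$, needed to complete $X_t+i$ units at these rates. His sojourn time is $T_t=T_t(B_t)$. This *virtual sojourn time* is defined in every slot and does not depend on $A_t$ or on later arrivals.

Service is worth $R>0$, a slot in the system costs one unit of money, and balking is worth zero. The social benefit per slot is
$$
U=pE[a(R-T)].
$$
An *information structure* gives the customer of slot $t$ an $\mathcal F_t$-measurable signal $\sigma_t$, which includes any coin he uses to randomize. An *equilibrium* is an admission rule, jointly stationary with the signals, in which $a_t$ is a function of $\sigma_t$ and
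$$
a_t=1\ \Rightarrow\ E[T_t\mid\sigma_t]\le R,\qquad a_t=0\ \Rightarrow\ E[T_t\mid\sigma_t]\ge R. \tag{2.2}
$$

**Assumption 2.1.** At least one of the following holds.

(a) $B$ is new worse than used in expectation: $E[B-k\mid B>k]\ge b$ for every integer $k\ge0$ with $P(B>k)>0$.

(b) All vacation rates are zero.

(c) All vacation rates equal a constant $\mu_\nu$, and vacations are geometric with an unannounced end. That is, given the signals, decisions and queue history up to and including a vacation slot, the number $V'$ of further slots in that vacation satisfies $P(V'\ge k)=\bar\theta^k$, where $0<\theta<1$.

The choice $B\equiv1$ gives geometric service and satisfies (a). The choice $\mu_b=1$ gives regular service times with the general distribution of $B$. Under (a) or (b), signals may reveal the whole profile of the current vacation.

The *basic model* is that of [14]. It has $B\equiv1$, multiple vacations, condition (c) and $0<\mu_\nu\le\mu_b<1$. Its state is $(Z_t,J_t)$, where $J_t=0$ in a vacation and $J_t=1$ in a regular busy period.

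## 3. The queue with an arbitrary admission rule

For a vacation slot $t$ that is followed by $V'$ further slots of the same vacation, define
$$
\ell_t(i)=\sum_{u=t+1}^{t+V'}(\mu_b-m_u)\,\mathbf 1\{S_{t+1}+\dots+S_{u-1}<X_t+i\}. \tag{3.1}
$$
In other slots put $\ell_t(i)=0$. This is the capacity lost during the time $T_t(i)$. It is nondecreasing in $X_t$ and in $i$.

Let $P(B^*=i)=P(B\ge i)/b$ for $i\ge1$, and set
$$
\ell_t=\sum_iP(B=i)\ell_t(i),\qquad \ell_t^*=\sum_iP(B^*=i)\ell_t(i),\qquad d=\frac{E[B^*]}{\mu_b}-1\ge0 .
$$
Both $\ell$ and $\ell^*$ have finite means because $E[V^2]<\infty$. Finally, let
$$
M=E[(1-\rho a)\ell+\rho a\ell^*]\ge 0,\qquad I=\mu_b(1-\rho q)>0,\qquad K=\frac b{\mu_b}+\frac MI .
$$

**Lemma 3.1.** *Every admission rule satisfies*
$$
E[T]=\rho E[aT]+\rho qd+(1-\rho q)K. \tag{3.2}
$$

*Proof.* The number of units completed after slot $t$, minus the sum of the rates, is a martingale with bounded increments up to the time $T_t(i)$. This time has a finite conditional mean, so optional stopping gives
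$$
\mu_bE[T_t(i)\mid\mathcal F_t]=E[X_t+i+\ell_t(i)\mid\mathcal F_t]. \tag{3.3}
$$
Hence
$$
\mu_bE[T]=E[X]+b+E[\ell],\qquad \mu_bE[aT]=E[a(X+b+\ell)].
$$
The $i$th unit of a customer who joins in slot $t$ is counted in $Z_{t+1},\dots,Z_{t+T_t(i)}$. Little's formula for units and (3.3) give
$$
E[Z]=p\sum_iP(B\ge i)E[aT(i)]=\rho E\big[a(X+E[B^*]+\ell^*)\big].
$$
By (2.1), $E[X]=E[Z]-\mu_b\rho q$. Combining these four identities yields
$$
\mu_b\big(E[T]-\rho E[aT]\big)=\rho q(E[B^*]-\mu_b)+(1-\rho q)b+M,
$$
which is (3.2). $\square$

Suppose that customers join independently with probability $q$. This regenerative system has a unique stationary version, and its means are finite. Denote its values of $K$ and $E[T]$ by $K(q)$ and $W(q)$. Since $E[aT]=qE[T]$ in this case,
$$
W(q)=K(q)+\frac{\rho qd}{1-\rho q}. \tag{3.4}
$$

**Lemma 3.2.** *Under Assumption 2.1, with multiple or single vacations, every admission rule satisfies*
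$$
K(0)\le K\le K(1).
$$

*Proof.* By (2.1), $E[m\mathbf 1\{Z>0\}]=E[Z-X]=\mu_b\rho q$. Therefore
$$
I=E[\mu_b-m\mathbf 1\{Z>0\}].
$$
Regular busy periods contribute nothing to this expectation. Let $I_v$ be the contribution of the vacation slots.

Under the single vacation policy the server waits forever if nobody joins. Then $K(0)=b/\mu_b$, and the lower bound follows from $M\ge0$. Let $\kappa$ be the probability that a vacation starts in a given slot. If $\kappa=0$, then $M=0$ and, since $I>0$, the policy is the single one, so both bounds hold.

Assume $\kappa>0$, and let $P^0,E^0$ refer to conditioning on a vacation starting in slot 1. For any nonnegative $Y_t$ that is jointly stationary with the system,
$$
E[Y;\text{ vacation slot}]=\kappa E^0\Big[\sum_{t=1}^VY_t\Big]. \tag{3.5}
$$
A waiting server waits at least until the next potential arrival. Thus
$$
I=I_v\ \ \text{(multiple)},\qquad I\ge I_v+\frac{\mu_b}p\,\kappa P^0(Z_{V+1}=0)\ \ \text{(single)}, \tag{3.6}
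$$
with equality when everybody joins.

Under $P^0$ we have $Z_1=0$, and the profile and the variables $(A_t,B_t,\xi_t)_{t\ge1}$ have a joint law that does not depend on the rule. Let $\hat Z_t$ be obtained from these same variables when everybody joins. Within one vacation the rates do not react to the queue. Hence (2.1) gives
$$
0\le Z_t\le\hat Z_t,\qquad 1\le t\le V+1. \tag{3.7}
$$

*Cases (a) and (b).* Condition (a) says that $B^*$ is stochastically larger than $B$, so $\ell_t^*\ge\ell_t$. Under (b), $\ell_t^*=\ell_t$. In both cases $(1-\rho a_t)\ell_t+\rho a_t\ell_t^*$ is nondecreasing in $a_t$. It is also nondecreasing in $X_t$, because $\rho<1$.

By (3.5)–(3.7), $M/\kappa$ is largest and $I/\kappa$ is smallest when everybody joins. With multiple vacations, $M/\kappa$ is smallest and $I/\kappa$ is largest when nobody joins. This proves both bounds.

*Case (c).* We may assume $\mu_\nu>0$, since otherwise (b) holds. Put
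$$
\eta=\frac\theta{\bar\theta},\qquad z=\frac{\bar\theta\mu_\nu}{\theta+\bar\theta\mu_\nu},\qquad G=E[z^B],\qquad G^*=E[z^{B^*}].
$$
If $N$ is the time needed for $k$ units at rate $\mu_\nu$, then $P(N\le V')=E[\bar\theta^N]=z^k$ and $E[\min(N,V')]=(1-z^k)/\eta$. So in a vacation slot
$$
E[\ell_t(i)\mid X_t,a_t]=\frac{\mu_b-\mu_\nu}\eta\,(1-z^{X_t+i}). \tag{3.8}
$$
Let $P_0=\kappa/\theta$ be the probability of a vacation slot, and let $E_v$ be the expectation given such a slot. Define
$$
y=\mu_\nu E_v[\mathbf 1\{Z>0\}]<\mu_b,\qquad \zeta=E_v[z^X].
$$
By (3.5) and (3.7), $y$ is largest and $\zeta$ is smallest when everybody joins. With multiple vacations, the opposite extremes occur when nobody joins.

Every unit completed in a vacation arrived in that vacation. Counting these units at their arrival gives
$$
y=p\sum_iP(B\ge i)E_v[az^{X+i}]=\mu_b\rho\,G^*E_v[az^X].
$$
With (3.8), this gives
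$$
M=P_0\frac{\mu_b-\mu_\nu}\eta\Big[1-G\zeta+\Big(\frac G{G^*}-1\Big)\frac y{\mu_b}\Big].
$$
Since $I_v=P_0(\mu_b-y)$,
$$
\frac M{I_v}=\frac{\mu_b-\mu_\nu}{\eta\mu_b}\Big[1-\frac G{G^*}+\frac G{G^*}\cdot\frac{1-G^*\zeta}{1-y/\mu_b}\Big].
$$
This is nondecreasing in $y$ and nonincreasing in $\zeta$, which proves both bounds for multiple vacations.

For the single policy, let $e$ be the probability that a slot is a vacation slot and leaves the system empty. A vacation slot that begins empty either starts a vacation or follows such a slot. Hence $P_0(1-y/\mu_\nu)=\theta P_0+\bar\theta e$. Also $\kappa P^0(Z_{V+1}=0)=\theta e$. Now (3.6) becomes
$$
\frac I{I_v}\ge1+\frac{\eta\mu_b}{p\mu_\nu}\cdot\frac{\bar\theta\mu_\nu-y}{\mu_b-y},
$$
with equality when everybody joins. The right side decreases in $y$, because $\bar\theta\mu_\nu<\mu_b$. So the nonnegative factors $M/I_v$ and $I_v/I$ are both largest when everybody joins. $\square$

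## 4. The unobservable queue

In the unobservable queue the signal is only a private coin, and customers join independently with some probability $q$. By (3.5) and dominated convergence $W(q)$ is continuous, so an equilibrium exists. Write $W=W(1)$.

To compare customers who are informed differently, call an event $\Gamma$ of positive probability a *class* if it is determined by $\sigma_t$ and independent of $T_t$. For instance, customers may have independent random types that decide whether they see the queue length, the server state or nothing. Each type is then a class.

**Theorem 4.1.** *Consider the queue of Section 2, with multiple or single working vacations, under Assumption 2.1.*

(i) *In every equilibrium of the unobservable queue, an arriving customer's expected net benefit is $(R-W)^+$.*

(ii) *If $R\ge W$, every equilibrium of every information structure satisfies*
$$
E[T]\le W-\frac{\rho\bar q}{\bar\rho}\Big(R-W+\frac d{\bar\rho}\Big)\le W. \tag{4.1}
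$$

(iii) *For every $R$, in every equilibrium of every information structure, every class has expected net benefit at least $(R-W)^+$. In particular $U\ge p(R-W)^+$. These inequalities are strict if $R>W$ and $q<1$.*

*Proof.* (i) If $q=1$, then $R\ge W$ and the benefit is $R-W$. If $q<1$, then balking is a best response, so the benefit is zero and $R\le W(q)$. By (3.4) and Lemma 3.2, $W(q)\le W$.

(ii) By (2.2), $E[\bar aT]\ge\bar qR$, so $E[aT]\le E[T]-\bar qR$. Lemmas 3.1 and 3.2 give
$$
\bar\rho E[T]\le-\rho\bar qR+\rho qd+(1-\rho q)K(1).
$$
By (3.4), $\bar\rho W=\rho d+\bar\rho K(1)$. Subtracting,
$$
\bar\rho\,(W-E[T])\ge\rho\bar q\,\big(R+d-K(1)\big)=\rho\bar q\Big(R-W+\frac d{\bar\rho}\Big).
$$

(iii) By (2.2) and Jensen's inequality, a class $\Gamma$ obtains
$$
E[a(R-T)\mid\Gamma]=E\big[(R-E[T\mid\sigma])^+\mid\Gamma\big]\ge(R-E[T])^+ .
$$
This suffices if $R\le W$. If $R>W$, apply (ii). $\square$

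**Remark 4.1.** The bound $E[T]\le W$ is false for general admission rules. Under (b) with multiple vacations, $K=b/\mu_b+E[V(V-1)]/(2E[V])$ for every rule, and (3.2) gives
$$
\bar\rho\,(W-E[T])=\rho E[\bar a(T+d-K)].
$$
Reject only the customers who find one unit present in a regular busy period. If vacations are long enough, the right side is negative, so admitting fewer customers increases $E[T]$. Theorem 4.1 shows that when $R\ge W$, no signal can make customers balk voluntarily in a way that has this effect.

The next example shows that Assumption 2.1 cannot be omitted.

**Example 4.1.** Let $\mu_b=1$, $B\equiv2$, $p=1/20$ and $R=13$, so that $\rho=1/10$ and $d=1/2$. The server takes multiple vacations of 22 slots, with rate 1 in the second slot and rate 0 in the others.

In slot $j\ge2$ of a vacation, $\ell=\ell^*=22-j$. In the first slot, $\ell=20$ and $\ell^*=10$. If $s$ is the joining probability in the first slot, (3.5) gives
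$$
K=2+\frac{230-s}{22-s/20}.
$$
Thus $W(q)<13$ for all $q$, and everybody joins the unobservable queue. Its delay is
$$
W=2+\frac{4580}{439}+\frac1{18}<12.49 .
$$

Now warn the customers who arrive in the first or last slot of a vacation, without saying which. Suppose that exactly these customers balk. Their mean virtual sojourn times are 22 and 4, with average $13=R$, so balking is a best response. From $\bar q=2\kappa$ and $1-\rho q=22\kappa$ we get $q=100/109$. With $K=137/11$, equation (3.2) gives
$$
E[T]=\frac{12263}{981}\in(12.5,\,13).
$$
The customers who are not warned therefore prefer to join, and we have an equilibrium. Its social benefit $p(13-E[T])$ is strictly below the unobservable value $p(13-W)$.

## 5. The optimally informed queue

For an admission rule, let
$$
D=pE[\bar a(T-R)]=U-p(R-E[T]). \tag{5.1}
$$
By (2.2), every equilibrium has $U\ge0$ and $D\ge0$. Conversely, a rule with $U\ge0$ and $D\ge0$ is an equilibrium for the recommendation $\sigma_t=a_t$. This is the usual revelation principle, as used in [5, 6]. The conservation law makes the second condition explicit.

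**Theorem 5.1.** *Consider the queue of Section 2. An admission rule is an equilibrium of some information structure if and only if $U\ge0$ and*
$$
\bar\rho\,U\ge p\big[(1-\rho q)(R-K)-\rho qd\big]. \tag{5.2}
$$
*If Assumption 2.1 holds and $R\le W(0)$, then every rule with $U\ge0$ is such an equilibrium. In particular, every socially optimal rule is then implemented by recommendations alone.*

*Proof.* Insert (3.2) and $pE[aT]=pqR-U$ into (5.1). This gives
$$
D=\bar\rho\,U-p\big[(1-\rho q)(R-K)-\rho qd\big].
$$
If $R\le W(0)=K(0)$, then $R\le K$ by Lemma 3.2, and the right side of (5.2) is at most zero. A socially optimal rule has $U\ge0$, because admitting nobody gives $U=0$. $\square$

For the rest of the paper we consider the basic model. Let $w(n,j)$ be the mean of $T$ in state $(n,j)$. From (3.3) and (3.8),
$$
w(0,0)=W(0)=\frac{\theta+\bar\theta\mu_b}{\mu_b(\theta+\bar\theta\mu_\nu)},
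$$
and for $n\ge1$,
$$
w(n,1)=\frac{n+1}{\mu_b}-1,\qquad w(n,0)=\tilde w(n):=\frac{n+1}{\mu_b}-1+\frac{\mu_b-\mu_\nu}{\theta\mu_b}(1-z^{n+1}). \tag{5.3}
$$
In [14] the expressions for $w(0,0)$ and $\tilde w(n)$ are added together, but they belong to different states. The function $w(n,0)$ is strictly increasing on $n\ge0$. The function $\tilde w$ is concave on $n\ge0$, and direct substitution gives
$$
\tilde w(0)=\bar\mu_\nu w(0,0). \tag{5.4}
$$

Call an equilibrium *efficient* if no equilibrium of any information structure has both a strictly larger throughput and a strictly larger social benefit.

**Theorem 5.2.** *Consider the basic model with any $R>0$. For every efficient equilibrium there are $n_0,n_1\in\{0,1,\dots,\infty\}$ such that, in each state $(n,j)$ of positive probability, customers join if $n<n_j$ and balk if $n>n_j$.*

*The largest social benefit and the largest throughput over all equilibria of all information structures are each attained. In each case it suffices to send a recommendation of this form that depends only on the current state and, at the two threshold states, on a coin.*

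*Proof.* **Step 1: reduction to Markov rules.** For an admission rule, let $\pi$ be the joint law of $(Z,J,a)$. By (c), given $(Z,J,a)$, the mean of $T$ is $w(Z,J)$ and the law of the next state does not depend on the rule. So $\pi$ is also stationary for the Markov rule that admits with probability $\pi(a=1\mid n,j)$. The quantities $q,U,D$ are linear functions of $\pi$.

Let $\tau$ be the first positive time at which the system is in $(0,0)$. It is at most the rest of the current vacation plus one regular busy period. That busy period is dominated by the hitting time of a random walk with bounded steps and drift $p-\mu_b<0$. Hence, for each $k$ and uniformly over all controls,
$$
E_{(n,j)}[\tau^k]=O\big((1+n)^k\big). \tag{5.5}
$$
In particular $E_\pi[Z^2]$ is uniformly bounded. The possible laws $\pi$ are the probability solutions of linear balance equations, each with finitely many terms. They therefore form a compact convex set on which $q,U,D$ are continuous.

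The subset $\{U\ge0,\ D\ge0\}$ is nonempty, since it contains the equilibrium of the observable queue. So both maxima are attained, and their maximizers are efficient. It remains to prove the threshold property.

**Step 2: an unconstrained problem.** Let $(q^\circ,U^\circ,D^\circ)$ belong to an efficient equilibrium. The convex set of all triples $(q,U,D)$ misses the open orthant $\{q>q^\circ,\ U>U^\circ,\ D>0\}$. So there are $\lambda_0,\lambda_1,\lambda_2\ge0$, not all zero, such that every rule satisfies
$$
\lambda_0pq+\lambda_1U+\lambda_2D\le\lambda_0pq^\circ+\lambda_1U^\circ .
$$
Since $D^\circ\ge0$, the equilibrium maximizes the left side. If $R\le w(0,0)$, Theorem 5.1 allows us to separate in the $(q,U)$-plane, and we take $\lambda_2=0$.

If $\lambda_1=\lambda_2=0$, then $q^\circ=1$ and both thresholds are infinite. Otherwise normalize $\lambda_1+\lambda_2=1$, and put $\beta=\lambda_2$ and $R'=R+\lambda_0$. Little's formula gives $U=pqR-E[Z]$. By (5.1), the equilibrium maximizes
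$$
E[pR'a-c(Z,J)],\qquad c(n,j)=n-\beta p\,w(n,j).
$$
Either $\beta=0$ or $R>w(0,0)$, so in all cases
$$
R'>\beta p\,w(0,0). \tag{5.6}
$$

Let $\gamma$ be the maximal value. Let $h(n,j)$ be the supremum, over all controls, of the expected sum of $pR'a-c-\gamma$ before time $\tau$, starting from $(n,j)$. By (5.5), $h(n,j)=O(1+n^2)$. By the renewal reward theorem, $h(0,0)=0$. Write $\mu_0=\mu_\nu$ and $\mu_1=\mu_b$, and define
$$
H_1(0)=0,\qquad H_1(n)=h(n,1)\ \ (n\ge1),\qquad H_0(n)=\bar\theta h(n,0)+\theta H_1(n).
$$
Put $\Delta_j(n)=H_j(n+1)-H_j(n)$. Conditioning on the first slot gives the optimality equation
$$
h(n,j)+\gamma+c(n,j)=H_j(n)-\mu_j\Delta_j(n-1)\mathbf 1\{n\ge1\}+p\,g_j(n)^+ . \tag{5.7}
$$
Here the gain from admitting a customer is
$$
g_0(0)=R'+\Delta_0(0),\qquad g_j(n)=R'+\mu_j\Delta_j(n-1)+\bar\mu_j\Delta_j(n)\quad(n\ge1).
$$
Averaging (5.7) against $\pi$ gives
$$
\gamma-E[pR'a-c]=pE\big[g_J(Z)^+-a\,g_J(Z)\big].
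$$
So every maximizer admits where $g_j(n)>0$ and rejects where $g_j(n)<0$.

For $n\ge1$ let $e_j(n)=\Delta_j(n)-\Delta_j(n-1)$. Then
$$
g_j(n+1)-g_j(n)=\mu_je_j(n)+\bar\mu_je_j(n+1). \tag{5.8}
$$
Define $F_j(n)=p[g_j(n+1)^+-g_j(n)^+]-\mu_je_j(n)$. The positive part is nondecreasing and 1-Lipschitz. Hence, for some $s\in[0,1]$ depending on $j$ and $n$,
$$
F_j(n)=ps\bar\mu_j\,e_j(n+1)-(1-ps)\mu_j\,e_j(n). \tag{5.9}
$$

**Step 3: regular busy periods.** Taking differences in (5.7) gives $F_1(n)=1-\beta\rho>0$. If $e_1(n)\ge0$, then (5.9) implies
$$
e_1(n+1)>\frac{\bar p\mu_b}{p\bar\mu_b}\,e_1(n)\ge0 .
$$
The factor exceeds one because $p<\mu_b$. Then $e_1$ grows exponentially, which contradicts $h=O(1+n^2)$. Therefore $e_1(n)<0$ for all $n\ge1$, and $g_1$ is strictly decreasing by (5.8).

**Step 4: working vacations.** We show that once $g_0$ is nonpositive, it decreases strictly. Put $\Delta_0(-1)=-\beta p\,w(0,0)$, and use this value to extend the definitions of $e_0$ and $F_0$ to $n=0$. We have $g_0(1)-g_0(0)=\bar\mu_\nu e_0(1)$. Together with (5.9), this shows that for all $n\ge0$,
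$$
F_0(n)=u_ne_0(n+1)-v_ne_0(n)\quad\text{with }u_n,v_n\in[0,1]. \tag{5.10}
$$
The function $\tilde c(n)=n-\beta p\,\tilde w(n)$ is convex. Also $h(n,0)-H_0(n)=\eta[H_0(n)-H_1(n)]$, where $\eta=\theta/\bar\theta$. Taking differences in (5.7) gives
$$
F_0(n)=\eta[\Delta_0(n)-\Delta_1(n)]+\tilde c(n+1)-\tilde c(n),\qquad n\ge0 .
$$
At $n=0$ we used $c(0,0)=\tilde c(0)+\mu_\nu\Delta_0(-1)$, which follows from (5.4). A second difference and Step 3 yield
$$
F_0(n)>F_0(n-1)+\eta e_0(n),\qquad n\ge1. \tag{5.11}
$$

We claim that $e_0(n-1)\le0$ implies $e_0(n)<0$. Suppose instead that $e_0(n-1)\le0\le e_0(n)$. Then $F_0(n-1)\ge0$ by (5.10), and $F_0(n)>0$ by (5.11). Next, (5.10) gives $e_0(n+1)\ge F_0(n)$, and (5.11) gives $F_0(n+1)>(1+\eta)F_0(n)$. Repeating these last two steps makes $F_0$ grow exponentially, which is again impossible. The claim follows.

Suppose that $g_0(n)\le0$. Then $\Delta_0(k)\le-R'$ for some $0\le k\le n$, whereas $\Delta_0(-1)>-R'$ by (5.6). So $e_0$ is negative at some index at most $n$. By the claim it is negative at every index from $n$ on, and $g_0$ is strictly decreasing from $n$ on.

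Taking $n_j$ to be the first $n$ with $g_j(n)\le0$, or $\infty$ if there is none, completes the proof. $\square$

## 6. The observable and partially observable queues

In the observable queue customers see $(Z,J)$. In the partially observable queue they see only $J$, and they join with probabilities $q_0$ and $q_1$. An equilibrium exists in the latter case because the two conditional delays are continuous and the one for $J=0$ does not involve $q_1$.

Let $U_{ob}$, $U_{po}$ and $U_{uo}$ be the social benefits of arbitrary equilibria of the observable, partially observable and unobservable queues. For all parameters of the basic model, Theorem 4.1 gives
$$
U_{uo}\le\min(U_{ob},U_{po}).
$$
No other ranking holds in general.

**Theorem 6.1.** *Consider the basic model with $p=1/4$, $\mu_b=1/2$ and $\theta=\mu_\nu=4^{-k}$, where $k\ge4$ is an integer.*

(i) *If $R=4^k-2^k$, then $U_{ob}\le2(k+1)$ and $U_{po}\ge(2^{k-2}-2)/5$.*

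(ii) *For fixed $k$, as $R\downarrow w(0,0)$, $U_{po}$ tends to zero and $U_{ob}$ stays bounded away from zero.*

(iii) *If $R$ is below $w(0,0)$ and sufficiently close to it, then $U_{ob}=U_{po}=U_{uo}=0$. The social optimum is then positive, and a recommendation attains it.*

*Proof.* Let $P_j=P(J=j)$, and let $\lambda$ be the mean number of customers per slot who join during vacations. We have $\mu_bP_1\le pq\le\lambda+pP_1$. Since $\rho=1/2$, it follows that
$$
P_0\ge\tfrac12,\qquad U\le pqR\le2\lambda R. \tag{6.1}
$$
Here $z<1/2$, and the formulas of Section 5 read
$$
w(n,1)=2n+1,\qquad \tilde w(n)=2n+1+\Big(\frac1\theta-2\Big)(1-z^{n+1}),\qquad w(0,0)=\frac{1+\theta}{\theta(2-\theta)}\le\frac1{2\theta}+1 .
$$

(i) Put $\varepsilon=2^{-k}$, so that $\theta=\varepsilon^2$ and $R=(1-\varepsilon)/\theta$. Since $w(n,0)>R$ for $n\ge k$, the observable queue holds at most $k$ customers when a vacation ends. A customer who joins during a vacation is either served in it or present at its end. Hence $\lambda\le\mu_\nu+\theta k$, and (6.1) gives $U_{ob}\le2(k+1)$.

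In the partially observable queue put $x=pq_0/\theta\le1/(4\theta)$. Given $J=0$, the vacation has had $i$ earlier slots with probability $\theta\bar\theta^i$, and $Z$ is at most the number of customers who joined in those slots. Therefore
$$
E[Z\mid J=0]\le x,\qquad P(Z=0\mid J=0)\ge\frac\theta{\theta+\bar\theta pq_0}\ge\frac1{1+x}.
$$
It follows that
$$
\theta E[T\mid J=0]\le1+2\theta(1+x)-\frac1{2(1+x)} .
$$
If $q_0<1$, the left side is at least $1-\varepsilon$. Then $v=\varepsilon(1+x)$ satisfies $4v^2+2v\ge1$, so $v>1/4$. If $q_0=1$, then $v>1/4$ as well. In both cases $x>2^{k-2}-1$.

By Lemma 4.1 and Theorem 4.1 of [14], $P(Z=n,J=1)$ is proportional to $\sum_{i=0}^{n-1}r^i\alpha^{n-1-i}$, where $r\in(0,1)$ and
$$
\alpha=\frac{pq_1\bar\mu_b}{(1-pq_1)\mu_b}\le\frac13,\qquad \frac{\theta r}{\bar\theta(1-r)}=pq_0\bar\mu_\nu-r(1-pq_0)\mu_\nu .
$$
Thus
$$
E[Z\mid J=1]=1+\frac r{1-r}+\frac\alpha{1-\alpha}\le x+\frac32,
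$$
and
$$
R-E[T\mid J=1]\ge R-2x-4\ge\frac{1/2-\varepsilon-4\theta}\theta\ge\frac2{5\theta}.
$$
So $q_1=1$. Comparing arrivals and departures gives $\theta xP_0+pP_1\le\mu_\nu P_0+\mu_bP_1$, and hence $P_1\ge2\theta(x-1)$. Customers who join during vacations have a nonnegative expected benefit. Therefore
$$
U_{po}\ge pP_1\cdot\frac2{5\theta}\ge\frac{x-1}5\ge\frac{2^{k-2}-2}5 .
$$

(ii) Let $R>w(0,0)$. In the observable queue customers join in the states $(0,0)$ and $(1,1)$. Every vacation starts in $(0,0)$, so this state has probability at least $\theta P_0\ge\theta/2$. The state $(1,1)$ then has probability at least $p\theta^2/2$. Hence
$$
U_{ob}\ge\tfrac12p^2\theta^2\big(w(0,0)-3\big)>0 .
$$
In the partially observable queue, $P(Z\ge1\mid J=0)\ge\bar\theta pq_0$. If $q_0>0$, then $E[T\mid J=0]\le R$, so
$$
\bar\theta pq_0\,[w(1,0)-w(0,0)]\le R-w(0,0).
$$
Thus $q_0\to0$, and $U_{po}\le2pq_0R\to0$ by (6.1).

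(iii) If $R<w(0,0)$, nobody who sees $J=0$ joins, so $U_{ob}=U_{po}=0$ by (6.1). Then $U_{uo}=0$ by Theorem 4.1. The rule that admits only in $(0,0)$ and $(1,1)$ has $U>0$ at $R=w(0,0)$, and hence also for slightly smaller $R$. By Theorems 5.1 and 5.2, a recommendation attains the social optimum. $\square$

## 7. Conclusions

We have compared all information structures for identical customers in discrete-time working vacation queues with Bernoulli arrivals and load below one. Under Assumption 2.1 the unobservable queue is the worst for every class of customers, with multiple or single vacations. Without that assumption, information can lower the social benefit. In the Geo/Geo/1 queue with multiple geometric working vacations, the best information is a recommendation with two thresholds. It can attain a positive social optimum when all three customary information levels serve nobody.

The conservation law uses Bernoulli arrivals, and the proof of the threshold structure uses geometric service and vacations. Renewal arrivals, and the best signals for general service or vacation times, remain to be studied.
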